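\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

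\title{Optimal Rates for Opportunistic Approachability and\\
Adaptive Conformal Inference with Time-Dependent Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Opportunistic approachability lets a learner exploit an unknown convex
restriction on the mixed actions of its opponent. \citet{PS25} applied it to
adaptive conformal inference [ACI] with frozen training and calibration sets.
They asked for optimal rates, and for an extension to the time-dependent payoff
functions that arise when these sets are updated. We determine the minimax rates
of the time-dependent problem. If the opponent has $n+1$ actions, the rate is
$T^{-\min\{1/3,\,2/(n+3)\}}$ up to logarithmic factors, for arbitrary response
functions and every fixed payoff dimension. It becomes $T^{-2/(n+5)}$ if the
payoff dimension is unrestricted. For ACI with $n\geq2$ calibration scores, we
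compare strategies that are valid on every sequence with the shortest randomized
sets that are valid under the restriction. The minimax excess length is exactly
of order $T^{-2/(n+3)}$ for fixed $n$, and of order $\min\{1,\ln n/\ln T\}$ for
$n\geq(\ln T)^2$. Thus the curse of dimension associated with calibration, which
can be avoided in fixed games, is unavoidable once the game changes over time.
Our conformal strategy nevertheless attains rates close to $T^{-1/2}$ for all
restrictions with a short description.
\end{abstract}

\section{Introduction}

Adaptive conformal inference [ACI; \citealp{GC21}] issues prediction sets one
after the other and keeps the frequency of errors near a level $\alpha$ on every
data sequence. Alternating between the empty set and the whole space already
does so. The substantial question is how short valid sets can be.

\citet{PS25} study this question through a repeated game, in which the opponent
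picks the rank of the test score among $n$ calibration scores. Suppose that the
conditional laws of the ranks stay in a convex set $Q$, unknown to the learner.
Their strategy is then, in the limit, as short as the conformal interval tuned
to the worst law near $Q$. The underlying tool is the opportunistic
approachability of \citet{BMS14}.

Their game is fixed: the predictor and the calibration scores are never updated,
and lengths do not depend on covariates. Their guarantees are asymptotic and
rely on calibrated forecasts, available at rate $T^{-1/(n+2)}$. They conclude
with three questions. What are the optimal rates? How does the theory relate to
the calibration-free strategies of \citet{Mar26}, whose exponents do not depend
on $n$? Can it be extended to time-dependent payoff functions, so as to allow
updates? We give the extension and its optimal rates. These rates show that no
strategy has an exponent independent of $n$ in the extended setting.

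\subsection{Related Works}

\paragraph{Efficiency in online conformal prediction.}
Under a long-run constraint, the best fixed action in hindsight is in general
out of reach \citep{MTY09}; \citet{Sri25} quantifies this for prediction
intervals. \citet{Yeh26} handle time-varying costs and obtain regret of order
$\sqrt T$ against a \emph{fixed} decision that is safe in all rounds, or in all
but a few. Our benchmark is re-optimized in every round. It is the shortest
randomized set that is valid for all laws in $Q$, a notion studied for a known
$Q$ by \citet{Jav25}.

\paragraph{Approachability theory.}
The theorem of \citet{Bla56} has been extended to changing games, for instance
by \citet{MPS14} and \citet{KZ23}, with targets that do not involve a hidden
restriction. The best published opportunistic rates that we know of are those of
\citet{Mar26}: $T^{-1/4}$ efficiently, $T^{-1/3}$ inefficiently, and $T^{-1/2}$
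in very low dimension. They concern a fixed game whose opponent's mixed actions
are observed. Remark~\ref{rk:observed} shows that dimension-free exponents are
impossible for time-dependent games, even with such observations.

\paragraph{Forecasting with convex models.}
Our forecasts come from defensive forecasting \citep{VS05}. \citet{Kos17} used
this idea to make forecasts converge to every true convex model in a countable
list. \citet{AK25} gave a quantitative version, with covering numbers, and
applied it to decisions with scalar rewards. Lemma~\ref{lm:bettors} and the
proof of Theorem~\ref{th:oracle} adapt these ideas, and we claim no novelty for
that technique. The main new elements are the strategy of Section~\ref{sec:general}
for vector payoffs and the lower bounds.

\subsection{Contributions and Outline}

\paragraph{(i) Minimax rates of opportunistic approachability.}
Theorem~\ref{th:general} gives the optimal exponent for every number of actions
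of the opponent. The usual recipe, responding to a forecast, yields the exponent
$2/(n+5)$. We prove that this cannot be improved uniformly in the payoff
dimension. For each fixed payoff dimension, a new strategy reaches the optimal
exponent $\min\{1/3,\,2/(n+3)\}$.

\paragraph{(ii) Minimax excess length of valid strategies.}
Theorem~\ref{th:aci} gives the rate for ACI up to constant factors, for fixed
$n$ and for large $n$. The upper bounds follow from an oracle inequality that
also yields fast rates in simple worlds. The lower bounds show that, for
$n\geq3$, the conformal game already forces the worst exponent.

\medskip
Section~\ref{sec:setting} defines the problems. Sections~\ref{sec:general}
and~\ref{sec:aci} present the two contributions, and
Section~\ref{sec:discussion} discusses their limits. The appendices contain the
remaining proofs.

\paragraph{Notation.}
Let $[k]=\{1,\dots,k\}$. The set of distributions on a finite set $S$ is
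$\Delta(S)$, and $\delta_s$ is a Dirac mass. The norm $\|\cdot\|$ and the
distance $\dist$ are Euclidean. For a vector $g$, let
$\osc(g)=\max_b g_b-\min_b g_b$. Sums of sets are Minkowski sums. Unless stated
otherwise, $c$ and $K$ are positive constants that depend only on $n$ and may
change from line to line.

\section{Repeated Games with Time-Dependent Payoffs}
\label{sec:setting}

\subsection{General Setting}

Fix a horizon $T\geq3$, integers $n,d\geq1$, and a finite set $\cA$ with at
least $n+2$ elements. Let $\cB=[n+1]$ and $\Delta=\Delta(\cB)$, a simplex of
dimension $n$. Round $t$ proceeds as follows.
\begin{enumerate}
\item The opponent announces a payoff function $m_t:\cA\times\cB\to\R^d$, with
values in the unit ball, and a response function
$p_t^\star:\Delta\to\Delta(\cA)$.
\item The learner draws $a_t\in\cA$. Independently, the opponent draws $b_t$
from some $q_t\in\Delta$.
\item The learner observes $b_t$, but not $q_t$.
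\end{enumerate}
The triple $(m_t,p_t^\star,q_t)$ may be any function of the earlier draws; any
further randomness of the opponent is handled by conditioning. No regularity is
required of $p_t^\star$. Our strategies draw from finite sets, so no
measurability issue arises. We extend $m_t$ bilinearly and write
$m_t^\star(q)=m_t\bigl(p_t^\star(q),q\bigr)$.

\begin{definition}[restrictions and targets]
Let $Q\subseteq\Delta$ be non-empty, compact and convex. The opponent is
\emph{$Q$-restricted} if $q_t\in Q$ for all $t$. For $\eta>0$, let
$Q^\eta=\{q\in\Delta:\dist(q,Q)\leq\eta\}$ and
\[
\cC_t^\eta(Q)=\cl\conv\bigl\{m_t^\star(q):q\in Q^\eta\bigr\},\qquad
\overline{\cC}^{\,\eta}_T(Q)=\frac1T\sum_{t=1}^T\cC_t^\eta(Q).
\]
\end{definition}

In a fixed game, the intersection of these targets over $\eta>0$ is the target
of \citet{PS25}. A finite-time statement has to quantify both $\eta$ and the
distance to the target. Let $\overline m_T=\frac1T\sum_{t=1}^T m_t(a_t,b_t)$.

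\begin{definition}[minimax rate]
A number $\rho>0$ is \emph{achievable} if some strategy ensures
\[
\E\Bigl[\dist\bigl(\overline m_T,\overline{\cC}^{\,\rho}_T(Q)\bigr)\Bigr]\leq\rho
\]
for all $Q$ and all $Q$-restricted opponents. The infimum of the achievable
numbers is $\rho_T(n,d)$.
\end{definition}

\subsection{ACI with Updated Prediction Sets}

At round $t$, the current predictor, $n$ calibration scores and the covariates
define nested sets indexed by $\cA=\{0,\dots,n+1\}$. Set $0$ is empty, and set
$n+1$ contains every possible outcome. Their normalized lengths
\[
0=\ell_t(0)\leq\ell_t(1)\leq\dots\leq\ell_t(n+1)=1
\]
are known to the learner and otherwise arbitrary. For absolute residuals bounded
by $L$, the number $L\,\ell_t(a)$ is the $a$-th smallest calibration score. Let
$b_t\in\cB$ be the index of the smallest set that contains the outcome. The
learner errs if and only if $b_t>a_t$. For constant $\ell_t$ this is the game of
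\citet{PS25}, whose miscoverage level is $1-a/(n+1)$ in our indexing.

Let $F_q(a)=\sum_{b\leq a}q_b$ be the coverage of set $a$ under $q$. We extend
$F_q$ and $\ell_t$ linearly to $\Delta(\cA)$, and write
$\dK(q,q')=\max_a|F_q(a)-F_{q'}(a)|$. Given $\alpha\in(0,1)$, the benchmark is
\[
\ell_t^\star(Q)=\min\bigl\{\ell_t(p):\ p\in\Delta(\cA),\
F_q(p)\geq1-\alpha\ \text{ for all }q\in Q\bigr\}.
\]
We write $\ell_t^\star(q)$ when $Q=\{q\}$, and take for $p_t^\star(q)$ a
corresponding minimizer. This is the randomized response function that
\citet{PS25} discuss in connection with the adversarial setting.

\begin{definition}[minimax excess length]
A strategy is \emph{valid} if $\sum_{s\leq t}\ind_{b_s>a_s}\leq\alpha t$ surely,
for all $t\leq T$ and all opponents. Let
\[
\cE_T(n,\alpha)=\inf_{\text{valid strategies}}\ \sup_{Q}\
\sup_{Q\text{-restricted opponents}}\
\E\Biggl[\frac1T\sum_{t=1}^T\bigl(\ell_t(a_t)-\ell_t^\star(Q)\bigr)\Biggr].
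\]
\end{definition}

The \emph{shortfall} of $z\in\Delta$ with respect to $Q$ is
\begin{equation}\label{eq:psi}
\psi(z,Q)=\min_{q\in Q}\max_{a\in\cA}\bigl(F_q(a)-F_z(a)\bigr)
=\max_{w\in\Delta(\cA)}\min_{q\in Q}\bigl(F_q(w)-F_z(w)\bigr),
\end{equation}
where the equality is the minimax theorem. Note that
$0\leq\psi(z,Q)\leq\dK(z,Q)\leq1$.

\begin{lemma}\label{lm:lip}
We have $\ell_t^\star(Q)=\sup_{q\in Q}\ell_t^\star(q)$, and
$\ell_t^\star(z)\leq\ell_t^\star(Q)+\psi(z,Q)/\alpha$ for all $z\in\Delta$.
\end{lemma}

\begin{proof}
Let $v$ be the supremum, so that $v\leq\ell_t^\star(Q)$. For each $q\in Q$, the
compact convex set $\{p:\ell_t(p)\leq v\}$ contains some $p$ with
$F_q(p)\geq1-\alpha$. By the minimax theorem, one such $p$ works for all $q$.
This proves the first claim.

If $p$ attains $\ell_t^\star(Q)$, its miscoverage under $z$ is at most
$\alpha+\psi$, where $\psi=\psi(z,Q)$. Mixing $p$ with $\delta_{n+1}$, with
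weight $\psi/(\alpha+\psi)$ on the latter, brings the miscoverage to at most
$\alpha$. It adds at most $\psi/\alpha$ to the length.
\end{proof}

\section{First Contribution: Minimax Rates of Opportunistic Approachability}
\label{sec:general}

\begin{theorem}[first main result]\label{th:general}
Let $\kappa=\min\{1/3,\,2/(n+3)\}$. For all $n,d\geq1$ and $T\geq3$,
\begin{align*}
\text{\rm(a)}\qquad\qquad c\,T^{-\kappa}\ &\leq\ \rho_T(n,d)\ \leq\
K\,(d/T)^{\kappa}(\ln T)^2,\\
\text{\rm(b)}\qquad c\,T^{-2/(n+5)}\ &\leq\ \sup_{d'\geq1}\rho_T(n,d')\ \leq\
K\bigl((\ln T)/T\bigr)^{2/(n+5)}.
\end{align*}
\end{theorem}

This section constructs the strategies. The upper bounds are proved in
Appendix~\ref{app:general} and the lower bounds in Appendix~\ref{app:lower}.

\subsection{Forecasts That No Bettor Can Beat}

A \emph{bettor} $i$ specifies at each round a function
$g_t^i:\Delta\to\R^{\cB}$ with $\osc\bigl(g_t^i(z)\bigr)\leq2$ for all $z$. This
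function may depend on everything the learner knows after step~1 of round $t$.

\begin{lemma}\label{lm:bettors}
Consider countably many bettors, with weights $\pi_i>0$ of sum at most $1$. The
learner can draw forecasts $z_t\in\Delta$ at step~2 such that, against every
opponent, there is a random variable $\Xi\geq0$ with $\P(\Xi\geq x)\leq e^{-x}$
for all $x\geq0$ and, for all $i$ and $\tau$,
\[
\sum_{t\leq\tau}\ip{g_t^i(z_t)}{z_t-q_t}\leq
\frac14\sum_{t\leq\tau}\osc\bigl(g_t^i(z_t)\bigr)^2+2\ln\frac1{\pi_i}+2\,\Xi+1.
\]
\end{lemma}

In particular $\E[\Xi]\leq1$. Fix $\eta\in[1/T,1]$ for the rest of this section.
The next lemma is our substitute for calibration.

\begin{lemma}\label{lm:forecasts}
Suppose that the learner draws $a_t$ from $p_t=P_t(z_t)$, where the map
$P_t:\Delta\to\Delta(\cA)$ is known before $z_t$ is drawn. There are bettors, and
an integer $1\leq\mu\leq K\eta^{-2}\ln T$ depending only on $(n,\eta,T)$, such
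that the forecasts of Lemma~\ref{lm:bettors} satisfy the following.
\begin{enumerate}
\item[\rm(i)]
$\E\bigl\|\sum_{t=1}^T\bigl(m_t(a_t,b_t)-m_t(p_t,z_t)\bigr)\bigr\|\leq9\sqrt T$.
\item[\rm(ii)] If the opponent is $Q$-restricted, then on an event $\Omega$ of
probability at least $1-1/T$, every convex set disjoint from $Q^{\eta/2}$
contains $z_t$ for at most $\mu$ rounds $t\leq T$.
\end{enumerate}
\end{lemma}

About $\eta^{-(n-1)/2}$ half-spaces disjoint from $Q^{\eta/2}$ cover the
complement of $Q^\eta$. So, up to a logarithm, at most $\eta^{-(n+3)/2}$
forecasts fall outside $Q^\eta$. Playing $p_t^\star(z_t)$ costs a constant in
each such round, which gives part~(b). For part~(a), these rounds must cost only
about $\eta$ each, although the learner does not know which rounds they are and
$p_t^\star$ may be discontinuous.

\subsection{A Ladder of Safer Forecasts}

The learner first builds an inner approximation of $Q^\eta$. A
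\emph{centerpoint} of $\nu$ points in an $n$-dimensional affine space is a point
$x$ such that each closed half-space containing $x$ contains at least
$\nu/(n+1)$ of them, counted with multiplicity. It always exists \citep{Rad46}
and lies in their convex hull.

Let $\nu=(n+1)\mu+1$. After the first $\nu$ rounds, let $x$ be a centerpoint of
their forecasts, and define the simplex $S=(1-\eta/4)x+(\eta/4)\Delta$. The later
rounds are grouped into phases, during which $S$ is fixed. Let
$\phi_0,\dots,\phi_n$ be the barycentric coordinates relative to $S$. A phase
ends as soon as, for some $i$, it contains $\nu$ forecasts with
$\phi_i(z_t)\geq2$. For one such $i$, vertex $i$ of $S$ is then replaced by a
centerpoint of these $\nu$ forecasts. This exchange step is the one used for
barycentric spanners by \citet{AK08}.

Round $t$ is \emph{regular} if $t>\nu$ and $\phi_i(z_t)<2$ for all $i$. Let
$J=\lceil\log_2T\rceil$. In a regular round, with $o_t$ the barycenter of the
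current $S$, the \emph{ladder} is
\[
z_t^j=z_t+2^{-j}(o_t-z_t),\qquad j=0,\dots,J.
\]
Higher rungs are closer to $z_t$, but may leave $Q^\eta$ more often.

\begin{lemma}\label{lm:ladder}
At most $K\eta^{-2}(\ln T)^2$ rounds are irregular. There are integers
\[
1\leq N_j\leq K\,2^{j(n-1)/2}\eta^{-2}(\ln T)^2,\qquad j\in[J],
\]
depending only on $(j,n,\eta,T)$, such that on $\Omega$: in all regular rounds
$z_t^0\in Q^\eta$, and at most $N_j$ regular rounds have $z_t^j\notin Q^\eta$.
\end{lemma}

\subsection{The Cushioned Strategy}

In a regular round, let $y_t^j=m_t^\star(z_t^j)$ and $v_t^j=y_t^j-y_t^{j-1}$.
Suppose that the learner mixes the responses to two consecutive rungs that both
lie in $Q^\eta$. It then aims at an inner point of a segment of the target, and
so gains some room along both $v_t^j$ and $-v_t^j$. The strategy records this
room in a symmetric convex body $Z^j\subset\R^d$, the \emph{cushion} of rung
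$j$. It passes rung $j$ only if the cushion could absorb $N_j$ errors as large
as $v_t^j$. We write $\|\cdot\|_Z$ for the norm with unit ball $Z$.

\begin{algorithm}[ht]
\caption{Cushioned opportunistic strategy}\label{alg:cushion}
\textbf{Initialization:} $Z^1,\dots,Z^J$ equal the unit ball of $\R^d$.

\textbf{At each round $t$:} get $z_t$ from Lemma~\ref{lm:forecasts}, define
$p_t$ as below, and draw $a_t\sim p_t$.
\begin{enumerate}
\item If the round is irregular, let $p_t=p_t^\star(z_t)$.
\item Otherwise, let $j_t$ be the smallest $j\in[J]$ with
$\|v_t^j\|_{Z^j}>1/N_j$, or $J+1$ if there is none.
\begin{itemize}
\item If $j_t=J+1$, let $p_t=p_t^\star(z_t^J)$ and $y_t=y_t^J$.
\item If $j_t=j\leq J$, let $s_t=1/\bigl(2N_j\|v_t^j\|_{Z^j}\bigr)<1/2$,
\[
p_t=(1-s_t)\,p_t^\star(z_t^{j-1})+s_t\,p_t^\star(z_t^j),\qquad
y_t=y_t^{j-1}+s_tv_t^j,
\]
and replace $Z^j$ by $Z^j+[-s_tv_t^j,\,s_tv_t^j]$.
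\end{itemize}
\end{enumerate}
\end{algorithm}

The mixed action $p_t$ is a function of $z_t$ known in advance, as
Lemma~\ref{lm:forecasts} requires. The next lemma is the key step. The learner
rarely stops at a low rung, and all the errors caused by rungs outside $Q^\eta$
are absorbed.

\begin{lemma}\label{lm:cushion}
For each $j\in[J]$, at most $3dN_j\ln(1+T)$ regular rounds have $j_t=j$. On
$\Omega$,
\[
\dist\Biggl(\sum_{t\text{ regular}}y_t,\ \sum_{t\text{ regular}}\cC_t^\eta(Q)\Biggr)\leq J.
\]
\end{lemma}

\begin{theorem}\label{th:cushion}
Let $\gamma=1$ if $n\leq3$, and $\gamma=2/(n-1)$ otherwise. For all $Q$ and all
$Q$-restricted opponents, Algorithm~\ref{alg:cushion} ensures
\[
\E\Bigl[\dist\bigl(\overline m_T,\overline{\cC}^{\,\eta}_T(Q)\bigr)\Bigr]\leq
K\biggl(\frac{d\,(\ln T)^3}{\eta^2T}\biggr)^{\!\gamma}\ln T+\frac K{\sqrt T}\,.
\]
\end{theorem}

\section{Second Contribution: Minimax Excess Length in ACI}
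\label{sec:aci}

\begin{theorem}[second main result]\label{th:aci}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[\rm(a)] For $n\geq2$ and $T\geq3$, with constants depending only on
$(n,\alpha)$,
\[
c\,T^{-2/(n+3)}\leq\cE_T(n,\alpha)\leq K\,T^{-2/(n+3)}.
\]
\item[\rm(b)] For $T$ larger than an absolute constant and $n\geq(\ln T)^2$,
with constants depending only on $\alpha$,
\[
c\,\min\Bigl\{1,\frac{\ln n}{\ln T}\Bigr\}\leq\cE_T(n,\alpha)\leq
K\min\Bigl\{1,\frac{\ln n}{\ln T}\Bigr\}.
\]
\end{enumerate}
The lower bounds also hold for strategies that are not valid, provided that the
excess miscoverage $\frac1T\sum_t\ind_{b_t>a_t}-\alpha$ is added to the excess
length.
\end{theorem}

In particular, if $n$ is a positive power of $T$, the minimax excess length does
not vanish at all.

\subsection{A Valid Strategy with an Oracle Inequality}

A \emph{model} is a sequence $(Q_t)$ of non-empty compact convex subsets of
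$\Delta$, where $Q_t$ may depend on everything the learner knows before acting
at round $t$.

\begin{theorem}\label{th:oracle}
Consider countably many models $(Q_t^i)$, with weights $\pi_i>0$ of sum at most
$1$. There is a valid strategy such that, for every opponent and every $i$,
\[
\E\Biggl[\frac1T\sum_{t=1}^T\bigl(\ell_t(a_t)-\ell_t^\star(Q_t^i)\bigr)\Biggr]
\leq\frac1\alpha\left(\frac{7+\sqrt{2\ln(1/\pi_i)}}{\sqrt T}
+2\sqrt{\frac1T\sum_{t=1}^T\E\bigl[\dK(q_t,Q_t^i)^2\bigr]}\right).
\]
\end{theorem}

The strategy plays $p_t^\star(z_t)$ for suitable forecasts $z_t$, except that it
outputs the full set whenever an error would break validity. The upper bounds of
Theorem~\ref{th:aci} follow by taking a net of convex sets as models; see
Appendix~\ref{app:aci}.

\subsection{Examples of Worlds with Fast Rates}

With a single model $Q$, the excess length against $Q$-restricted opponents is
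at most $7/(\alpha\sqrt T)$. The slow rates of Theorem~\ref{th:aci} are
therefore entirely due to not knowing $Q$. By splitting the weights, one
strategy attains those rates together with the three below.

\begin{example}[the best deterministic level]\label{ex:det}
Let $a_Q$ be the smallest index with $F_q(a_Q)\geq1-\alpha$ for all $q\in Q$.
The length $\ell_t(a_Q)$ is at least $\ell_t^\star(Q)$, and at most the target
length of \citet{PS25} in the game of round $t$. Take the $n+1$ models
$\{q:F_q(a)\geq1-\alpha\}$, $a\in[n+1]$. Against $Q$-restricted opponents, the
excess over $\ell_t(a_Q)$ is $O\bigl(\alpha^{-1}\sqrt{\ln(n+1)/T}\bigr)$.
\end{example}

\begin{example}[a single unknown law]
Let $Q=\{q\}$. Take as model the singleton formed by the empirical law
$\widehat q_{t-1}$ of the past ranks, with $\widehat q_0$ arbitrary. The
Dvoretzky--Kiefer--Wolfowitz inequality gives
$\E[\dK(\widehat q_{t},q)^2]\leq1/t$. With Lemma~\ref{lm:lip}, the excess over
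$\ell_t^\star(q)$ is $O\bigl(\alpha^{-1}\sqrt{(\ln T)/T}\bigr)$, whatever $n$ is.
\end{example}

\begin{example}[no updates]\label{ex:fixed}
Suppose that $\ell_t$ is constant. Take as models the non-empty sets
$\{q:F_q(p)\geq1-\alpha\}$, where the coordinates of $p$ are multiples of $1/T$.
Round down the mixture that attains $\ell_t^\star(Q)$, and move the remaining
mass to the full set. The corresponding model contains $Q$, and the length
increases by at most $(n+1)/T$. The excess length is thus
$O\bigl(\alpha^{-1}\sqrt{n(\ln T)/T}\bigr)$ for every $Q$.
\end{example}

\subsection{Why Updates Are Costly}

By Example~\ref{ex:fixed}, the slow rates require changing lengths. With one
length function, only one supporting half-space of $Q$ matters. Changing lengths
can make every part of the boundary of $Q$ matter in turn. The following lemma
turns this into a lower bound, in the style of Assouad's method.

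\begin{lemma}\label{lm:lower}
Let $q_i^+,q_i^-\in\Delta$ and $w_i\in\Delta(\cA)$ for $i\in[N]$, and put
$\bar q_i=(q_i^++q_i^-)/2$. Assume that, for some $\eps,\chi>0$ and all $i$,
\begin{equation}\label{eq:caps}
F_q(w_i)\geq F_{\bar q_i}(w_i)+\eps\qquad\text{for all }
q\in\{q_i^+\}\cup\{q_j^+,q_j^-:j\neq i\},
\end{equation}
and that the chi-square divergence of $q_i^\pm$ from $\bar q_i$ is at most
$\chi^2$. Let $r=\lceil T/N\rceil-1$ and $\bar\alpha=\min\{\alpha,1-\alpha\}$.
For every strategy, there are a set $Q$ and a $Q$-restricted opponent such that
\[
\E\Biggl[\frac1T\sum_{t=1}^T\bigl(\ell_t(a_t)-\ell_t^\star(Q)+\ind_{b_t>a_t}-\alpha\bigr)\Biggr]
\geq\frac{\bar\alpha\,\eps}2-\chi^2\sqrt{r/2}\,.
\]
\end{lemma}

For fixed $n$, we take points on small disjoint caps of a sphere, as in the
classical lower bound on the entropy of convex sets \citep{Dud74}. For large
$n$, we use an error-correcting code.

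\begin{remark}\label{rk:observed}
If $N\geq T$, the proof of Lemma~\ref{lm:lower} still applies when $q_t$ is
revealed after each round. The construction of Appendix~\ref{app:caps}, with
$h=cT^{-2/(n-1)}$, then gives a lower bound of order $T^{-2/(n-1)}$. It holds for
ACI and, by Appendix~\ref{app:lowa}, for general games. Hence the exponents of
\citet{Mar26} cannot extend to time-dependent payoffs.
\end{remark}

\section{Discussion and Future Work}
\label{sec:discussion}

With time-dependent payoffs, adapting to all convex restrictions is a
nonparametric problem. No strategy improves the exponent $1/(n+2)$ of calibrated
forecasting by a factor of two or more. This holds even in the conformal game.
What remains possible is to pay for each world according to its description
length.

\paragraph{Limits and open questions.}
Theorem~\ref{th:general} leaves logarithmic gaps. Our distance and length bounds
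hold in expectation, for a known horizon. Apart from Theorem~\ref{th:oracle},
they assume $q_t\in Q$ in every round, and not only on average. The conformal
lower bounds concern the shortest randomized sets; the coarser benchmark of
Example~\ref{ex:det} is easy. They also let the opponent choose the lengths
freely. We do not know the minimax rate when the predictor is frozen and only
one calibration score is replaced per round.

\appendix

\section*{Outline of the Appendices}

Appendix~\ref{app:general} proves the upper bounds of Section~\ref{sec:general},
and Appendix~\ref{app:aci} those of Section~\ref{sec:aci}.
Appendix~\ref{app:lower} proves all lower bounds. We use the following classical
results.

\begin{fact}\label{fact:convex}
Let $\beta\in(0,1]$, and let $\mathcal K$ be the family of non-empty compact
convex subsets of the unit ball of $\R^n$.
\begin{enumerate}
\item[\rm(i)] Each $X\in\mathcal K$ contains at most $K\beta^{-(n-1)/2}$ points
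whose convex hull is within Hausdorff distance $\beta$ of $X$ {\rm\citep{BI75}}.
\item[\rm(ii)] Each $X\in\mathcal K$ is contained in an intersection of at most
$K\beta^{-(n-1)/2}$ closed half-spaces that is within Hausdorff distance $\beta$
of $X$ {\rm\citep{Dud74}}.
\item[\rm(iii)] For $n\geq2$, the family $\mathcal K$ has a $\beta$-net in
Hausdorff distance whose log-cardinality is at most $K\beta^{-(n-1)/2}$
{\rm\citep{Bro76}}.
\end{enumerate}
\end{fact}

\section{Proofs of the Upper Bounds of Section~\ref{sec:general}}
\label{app:general}

\subsection{Proof of Lemma~\ref{lm:bettors}}

Abbreviate $g_s^i(z_s)$ to $g_s^i$, and let
\[
W_t^i=\exp\sum_{s\leq t}\Bigl(\ip{g_s^i}{z_s-\delta_{b_s}}-\frac{\osc(g_s^i)^2}8\Bigr),\qquad
V_t^i=\exp\sum_{s\leq t}\Bigl(\ip{g_s^i}{\delta_{b_s}-q_s}-\frac{\osc(g_s^i)^2}8\Bigr).
\]
Put $W_t=\sum_i\pi_iW_t^i$ and $V_t=\sum_i\pi_iV_t^i$. Given the past, $b_t$ is
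independent of $z_t$. By Hoeffding's lemma, $(V_t)$ is thus a supermartingale.

Let $\eps_t=1/(t(t+1))$, and let $G_t$ be a finite $\eps_t$-net of $\Delta$ in
$\ell_1$-norm. Given the past, $W_t$ is a function $W_t(z,b)$ of $(z_t,b_t)$,
known to the learner. For $q\in\Delta$, pick $z\in G_t$ within $\eps_t$ of $q$.
Then $\ip{g_t^i(z)}{z-q}\leq\eps_t$ for all $i$, and Hoeffding's lemma gives
$\sum_bq_bW_t(z,b)\leq e^{\eps_t}W_{t-1}$. By the minimax theorem, there is a
distribution on $G_t$ under which the mean of $W_t(\cdot,b)$ is at most
$e^{\eps_t}W_{t-1}$ for every $b$. The learner draws $z_t$ from it.

Then $M_t=W_t\exp(-\sum_{s\leq t}\eps_s)$ is a supermartingale, and
$W_t\leq eM_t$. Let $e^\Xi$ be the larger of $1$ and $\sup_t(M_t+V_t)/2$.
Ville's maximal inequality gives the tail bound. Finally,
$\pi_i^2W_\tau^iV_\tau^i\leq eM_\tau V_\tau\leq e^{1+2\Xi}$, and we take
logarithms. \qed

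\subsection{Proof of Lemma~\ref{lm:forecasts}}

\emph{Step 1: one bettor for the payoffs.}
Let $x_t=m_t(p_t,z_t)-m_t(p_t,b_t)$, so that $\|x_t\|\leq2$. Projected online
gradient ascent on the unit ball \citep{Zin03}, started at $0$ with step
$1/(2\sqrt T)$, yields vectors $\theta_t$ that depend on $x_1,\dots,x_{t-1}$ and
satisfy
\[
\Bigl\|\sum_tx_t\Bigr\|\leq\sum_t\ip{\theta_t}{x_t}+2\sqrt T.
\]
Give weight $1/2$ to the bettor
$g_t(z)=T^{-1/2}\bigl(\ip{\theta_t}{m_t(P_t(z),b)}\bigr)_{b\in\cB}$, whose
oscillation is at most $2/\sqrt T$. By Lemma~\ref{lm:bettors},
\[
\E\sum_t\ip{\theta_t}{x_t}=\sqrt T\;\E\sum_t\ip{g_t(z_t)}{z_t-q_t}
\leq(4+2\ln2)\sqrt T\leq6\sqrt T.
\]
The vectors $m_t(a_t,b_t)-m_t(p_t,b_t)$ are martingale differences with second
moment at most $1$. Their sum has expected norm at most $\sqrt T$, and (i)
follows.

\medskip
\emph{Step 2: bettors for half-spaces.}
Share the remaining weight equally among the bettors
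$g(z)=(\eta/4)\,w\,\ind_{\ip wz\geq\tau}$. Here $w$ ranges over a minimal
$(\eta/16)$-net of the unit sphere of $\R^{n+1}$, and $\tau$ over the multiples
of $\eta/8$ in $[-2,2]$. As $\eta\geq1/T$, their common weight $\pi$ satisfies
$\ln(1/\pi)\leq K\ln T$. Let
\[
\Omega=\{\Xi\leq\ln T\},\qquad\Lambda=2\ln(1/\pi)+2\ln T+1,\qquad
\mu=\lceil32\Lambda/\eta^2\rceil.
\]

Let $H\subseteq\Delta$ be non-empty, convex and disjoint from $Q^{\eta/2}$. The
convex set $H-Q$ is at distance at least $\eta/2$ from the origin. So some unit
vector $w_0$ satisfies $\ip{w_0}{z-q}\geq\eta/2$ for all $z\in H$ and $q\in Q$.
The nearest net point $w$ satisfies the same inequality with $3\eta/8$. Rounding
$\inf_{z\in H}\ip wz$ down gives a grid value $\tau$ with $\ip wz\geq\tau$ on $H$
and $\ip wq\leq\tau-\eta/4$ on $Q$.

Suppose that $N$ rounds have $\ip w{z_t}\geq\tau$. Since $\osc(w)^2\leq2$,
Lemma~\ref{lm:bettors} gives $N\eta^2/16\leq N\eta^2/32+\Lambda$ on $\Omega$.
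Hence $N\leq\mu$. \qed

\subsection{Proof of Lemma~\ref{lm:ladder}}

\emph{Step 1: few phases.}
Replacing vertex $i$ by a point $x$ multiplies the volume of $S$ by
$|\phi_i(x)|$. The centerpoint used satisfies $\phi_i(x)\geq2$. The simplex stays
within $\Delta$ and initially has relative volume $(\eta/4)^n$. So there are at
most $1+n\log_2(4/\eta)\leq K\ln T$ phases. Each has at most $(n+1)\nu$ irregular
rounds, which proves the first claim.

\medskip
\emph{Step 2: on $\Omega$, always $S\subseteq Q^\eta$.}
Suppose that a centerpoint of $\nu$ forecasts lies outside $Q^{\eta/2}$. Then
some closed half-space contains it and is disjoint from $Q^{\eta/2}$. This
half-space contains at least $\nu/(n+1)>\mu$ forecasts, which is impossible on
$\Omega$. Every vertex of $S$ is within $\sqrt2\,\eta/4$ of such a centerpoint,
and so lies in the convex set $Q^\eta$. In particular $z_t^0=o_t\in Q^\eta$.

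\medskip
\emph{Step 3: counting rungs outside $Q^\eta$.}
Fix a phase and $j\in[J]$, and let $\beta=2^{-j}$. Choose affine coordinates in
which $S$ is a regular simplex of $\R^n$, centered at $0$, with inradius $1$. In
these coordinates $z_t^j=(1-\beta)z_t$. In a regular round, the barycentric
coordinates of $z_t$ lie in $(1-2n,2)$. Hence $\|z_t\|\leq R_n$ for a constant
$R_n\geq1$.

On $\Omega$, the set $Q^\eta$ contains the unit ball. Its polar
$X=\{w:\ip wq\leq1\text{ for all }q\in Q^\eta\}$ thus lies in the unit ball. By
Fact~\ref{fact:convex}(i), there are $M\leq K\beta^{-(n-1)/2}$ points
$w_1,\dots,w_M\in X$ whose convex hull is within $\beta/R_n$ of $X$.

If $z_t^j\notin Q^\eta$, the bipolar theorem gives $w\in X$ with
$\ip w{z_t}>1/(1-\beta)>1+\beta$. Then $\ip{w_k}{z_t}>1$ for some $k$. Each
half-space $\{z:\ip{w_k}z>1\}$ is disjoint from $Q^\eta$, so it contains at most
$\mu$ forecasts. The phase therefore has at most $M\mu$ regular rounds with
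$z_t^j\notin Q^\eta$. We take for $N_j$ the product of $\mu$ and of the
deterministic bounds on $M$ and on the number of phases, rounded up. \qed

\subsection{Proof of Lemma~\ref{lm:cushion}}

\emph{Step 1: cushions grow quickly.}
The argument is a volumetric analogue of the elliptical potential lemma. Let $Z$
be a symmetric convex body and $u\neq0$. Let $A$ be the $(d-1)$-volume of the
projection of $Z$ on $u^\perp$, with $A=1$ if $d=1$. Every chord of $Z$ parallel
to $u$ has length at most $2\|u\|/\|u\|_Z$. Hence
$\vol(Z)\leq2A\|u\|/\|u\|_Z$, and
\[
\vol\bigl(Z+[-u,u]\bigr)=\vol(Z)+2A\|u\|\geq\bigl(1+\|u\|_Z\bigr)\vol(Z).
\]
Each update of $Z^j$ uses $u=s_tv_t^j$, with $\|u\|_{Z^j}=1/(2N_j)$ and
$\|u\|\leq1$. It increases $\ln\vol(Z^j)$ by at least
$\ln(1+1/(2N_j))\geq1/(3N_j)$. Since $Z^j$ stays in the ball of radius $1+T$,
there are at most $3dN_j\ln(1+T)$ updates.

\medskip
\emph{Step 2: cushions absorb the errors.}
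Work on $\Omega$, consider regular rounds only, and fix a unit vector
$\lambda\in\R^d$. Let $h_t$ be the maximum of $\ip\lambda\cdot$ on
$\cC_t^\eta(Q)$, and let $x_t^j=|\ip\lambda{v_t^j}|$. Put $r_t=s_tx_t^{j_t}$ if
$j_t\leq J$, and $r_t=0$ otherwise. The maximum of $\ip\lambda\cdot$ on the final
cushion $Z^j$ is
\[
H_j=1+\sum_{t:\,j_t=j}r_t.
\]
Cushions are symmetric and only grow. The definitions of $j_t$ and $s_t$
therefore give
\begin{equation}\label{eq:small}
x_t^j\leq H_j/N_j\ \text{ for }1\leq j<j_t,\qquad
2r_t\leq H_{j_t}/N_{j_t}\ \text{ if }j_t\leq J.
\end{equation}
The set $Q^\eta$ is convex and contains $z_t^0$. So the rungs in $Q^\eta$ are
exactly $z_t^0,\dots,z_t^{k_t}$, for some $k_t\geq0$. We claim that
\begin{equation}\label{eq:round}
\ip\lambda{y_t}-h_t\leq-r_t+\sum_{j=k_t+1}^J\frac{H_j}{N_j}\,.
\end{equation}
There are three cases.
\begin{itemize}
\item If $j_t\leq k_t$, both points $y_t\pm s_tv_t^{j_t}$ lie on the segment
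$[y_t^{j_t-1},y_t^{j_t}]\subseteq\cC_t^\eta(Q)$. Hence
$\ip\lambda{y_t}+r_t\leq h_t$.
\item If $j_t=J+1$ and $k_t=J$, then $y_t\in\cC_t^\eta(Q)$ and $r_t=0$.
\item Otherwise $k_t<\min\{j_t,J\}$. Starting from
$y_t^{k_t}\in\cC_t^\eta(Q)$ and adding the increments up to $y_t$ gives
\[
\ip\lambda{y_t}-h_t\leq\sum_{k_t<j<j_t}x_t^j+r_t
=-r_t+\sum_{k_t<j<j_t}x_t^j+2r_t,
\]
and \eqref{eq:small} applies.
\end{itemize}
By Lemma~\ref{lm:ladder}, at most $N_j$ rounds have $k_t<j$. Summing
\eqref{eq:round} over $t$ yields
\[
\sum_t\bigl(\ip\lambda{y_t}-h_t\bigr)\leq-\sum_{j=1}^J(H_j-1)+\sum_{j=1}^JH_j=J.
\]
Support functions add under Minkowski sums, and $\lambda$ is arbitrary. The
bound on the distance follows. \qed

\subsection{Proof of Theorem~\ref{th:cushion} and of the Upper Bounds of
Theorem~\ref{th:general}}

Let $I$ be the number of irregular rounds. By the triangle inequality,
$T\dist(\overline m_T,\overline{\cC}^{\,\eta}_T(Q))$ is at most
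\begin{multline*}
\Bigl\|\sum_{t=1}^T\bigl(m_t(a_t,b_t)-m_t(p_t,z_t)\bigr)\Bigr\|+2I
+\sum_{t\text{ regular}}\|m_t(p_t,z_t)-y_t\|\\
+\dist\Bigl(\sum_{t\text{ regular}}y_t,\sum_{t\text{ regular}}\cC_t^\eta(Q)\Bigr).
\end{multline*}
The first term has mean at most $9\sqrt T$. The last is at most $J$ on $\Omega$
and at most $2T$ otherwise, so it has mean at most $J+2$.

Let $A=d\,\eta^{-2}(\ln T)^3$. Then $I\leq\min\{T,KA\}\leq KT(A/T)^\gamma$. In a
regular round,
\[
\|m_t(p_t,z_t)-y_t\|\leq\|z_t-z_t^{j_t-1}\|_1\leq4\cdot2^{-j_t}.
\]
The rounds with $j_t=J+1$ thus contribute at most $2$ in total. By
Lemmas~\ref{lm:ladder} and~\ref{lm:cushion}, those with $j_t=j\leq J$ contribute
at most
\[
4\cdot2^{-j}\min\bigl\{T,\,KA\,2^{j(n-1)/2}\bigr\}\leq KT(A/T)^\gamma.
\]
Here we used $\min\{x,y\}\leq x^{1-\gamma}y^\gamma$ and $\gamma(n-1)/2\leq1$.
Summing over $j\in[J]$ proves Theorem~\ref{th:cushion}.

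Note that $\kappa=\gamma/(1+2\gamma)$. For $\eta=K'(d/T)^\kappa(\ln T)^2$ with
$K'$ large enough, the bound of Theorem~\ref{th:cushion} is at most $\eta$. If
this $\eta$ exceeds $1$, we use instead that $2$ is always achievable. This
proves the upper bound in~(a).

For (b), play $p_t=p_t^\star(z_t)$ with the forecasts of
Lemma~\ref{lm:forecasts}. Apply Fact~\ref{fact:convex}(ii) to $Q^{\eta/2}$ with
$\beta=\eta/2$, in the affine hull of $\Delta$. It covers $\Delta\setminus Q^\eta$
by at most $K\eta^{-(n-1)/2}$ half-spaces disjoint from $Q^{\eta/2}$. On
$\Omega$, we thus have $m_t(p_t,z_t)\in\cC_t^\eta(Q)$ in all but
$K\eta^{-(n+3)/2}\ln T$ rounds. The expected distance is at most
$K\eta^{-(n+3)/2}(\ln T)/T+11/\sqrt T$, whatever $d$ is. It remains to take
$\eta=K'((\ln T)/T)^{2/(n+5)}$. \qed

\section{Proofs of the Upper Bounds of Section~\ref{sec:aci}}
\label{app:aci}

\subsection{Proof of Theorem~\ref{th:oracle}}

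Round $t$ is \emph{forced} if $1+\sum_{s<t}\ind_{b_s>a_s}>\alpha t$. The learner
plays $a_t=n+1$ in forced rounds, and draws $a_t$ from $p_t=p_t^\star(z_t)$
otherwise. Validity follows by induction on $t$.

For $p\in\Delta(\cA)$, let $u_p=\bigl(\sum_{a<b}p_a\bigr)_{b\in\cB}$. Then
$\ip{u_p}q=1-F_q(p)$ and $\osc(u_p)\leq1$. The forecasts $z_t$, drawn in every
round, come from Lemma~\ref{lm:bettors} with the following bettors.
\begin{itemize}
\item With weight $1/2$: $g_t(z)=-2T^{-1/2}u_{p_t^\star(z)}$ in unforced rounds,
and $g_t=0$ in forced ones.
\item With weight $\pi_i/2$: $g_t^i(z)=2\psi(z,Q_t^i)\,u_w$, where $w$ attains
the maximum in \eqref{eq:psi} for $(z,Q_t^i)$.
\end{itemize}

\emph{Step 1: few rounds are forced.}
Let $O$ be the number of forced rounds and $\tau$ the last of them; round $1$ is
forced. More than $\alpha\tau-1$ errors occurred before $\tau$, all in unforced
rounds. Since $\ip{u_{p_t}}{z_t}\leq\alpha$, summing over the unforced rounds
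$t\leq\tau$ gives
\[
\alpha O-1\leq\sum_t(\ind_{b_t>a_t}-\alpha)\leq
\sum_t\bigl(\ind_{b_t>a_t}-\ip{u_{p_t}}{q_t}\bigr)+\sum_t\ip{u_{p_t}}{q_t-z_t}.
\]
The first sum on the right is at most the maximum of a martingale whose
increments have variance at most $1/4$. By Doob's inequality, its mean is at
most $\sqrt T$. By Lemma~\ref{lm:bettors}, the second sum is at most
$(1+\ln2+\Xi)\sqrt T$. Hence $\alpha\,\E[O]\leq4.7\sqrt T$.

\medskip
\emph{Step 2: the shortfalls are small.}
Let $\psi_t=\psi(z_t,Q_t^i)$ and $e_t=\dK(q_t,Q_t^i)$. The choice of $w$ gives
$\ip{u_w}{z_t-q_t}=F_{q_t}(w)-F_{z_t}(w)\geq\psi_t-e_t$. With
$\Lambda=2\ln(2/\pi_i)+2\Xi+1$, Lemma~\ref{lm:bettors} yields
\[
\sum_t2\psi_t(\psi_t-e_t)\leq\sum_t\psi_t^2+\Lambda,\qquad\text{that is,}\qquad
\sum_t(\psi_t-e_t)^2\leq\sum_te_t^2+\Lambda.
\]
We have $\E[\Lambda]\leq2\ln(1/\pi_i)+4.4$. By the Cauchy--Schwarz and Minkowski
inequalities,
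\[
\frac1T\,\E\sum_t\psi_t\leq2\sqrt{\frac1T\,\E\sum_te_t^2}
+\frac{2.1+\sqrt{2\ln(1/\pi_i)}}{\sqrt T}\,.
\]
Finally, $\E\sum_t\ell_t(a_t)\leq\E[O]+\E\sum_t\ell_t^\star(z_t)$, and
$\ell_t^\star(z_t)\leq\ell_t^\star(Q_t^i)+\psi_t/\alpha$ by Lemma~\ref{lm:lip}.
\qed

\subsection{Proof of the Upper Bounds of Theorem~\ref{th:aci}}

Suppose that a family of at most $e^H$ compact convex subsets of $\Delta$
contains, for each $Q$, a set $Q'$ within Hausdorff distance $\beta$ of $Q$ for
$\dK$. Lemma~\ref{lm:lip} gives $\ell_t^\star(Q')\leq\ell_t^\star(Q)+\beta/\alpha$.
Theorem~\ref{th:oracle} with uniform weights then yields
\[
\cE_T(n,\alpha)\leq\frac1\alpha\biggl(3\beta+\frac{7+\sqrt{2H}}{\sqrt T}\biggr).
\]

For (a), Fact~\ref{fact:convex}(iii) allows $H\leq K\beta^{-(n-1)/2}$. Changing
the norm, and taking the net among subsets of $\Delta$, only affects $K$. We
take $\beta=T^{-2/(n+3)}$.

For (b), let $k=\lfloor\ln T/(2\ln(n+1))\rfloor$. If $k=0$, the trivial bound
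$\cE_T\leq1$ suffices. Otherwise, round the distribution function of each
$q\in Q$ down to multiples of $1/k$, and let $Q'$ be the convex hull of the
results. This gives $\beta=1/k$. Each rounded law is an average of $k$ Dirac
masses, so there are at most $(n+1)^k\leq\sqrt T$ of them, and $H\leq\sqrt T$.
Hence $\cE_T\leq(3/k+9T^{-1/4})/\alpha$, which has the claimed order. \qed

\section{Proofs of the Lower Bounds}
\label{app:lower}

We use one testing bound throughout. Let $q^+$ and $q^-$ have chi-square
divergence at most $\chi^2$ from their midpoint. The Kullback--Leibler divergence
is at most the chi-square divergence. Pinsker's inequality and the triangle
inequality thus give
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\bigl((q^+)^{\otimes r},(q^-)^{\otimes r}\bigr)\leq\chi\sqrt{2r}\,.
\end{equation}
Unused actions of the learner duplicate action $0$, and unused payoff
coordinates are zero.

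\subsection{Proof of Lemma~\ref{lm:lower}}

Draw $\sigma\in\{-1,+1\}^N$ uniformly, and let $Q=\conv\{q_i^{\sigma_i}:i\in[N]\}$.
At round $t$, with $i=\lceil t/(r+1)\rceil$, the opponent uses
\[
\ell_t=F_{\bar q_i}\qquad\text{and}\qquad q_t=q_i^{\sigma_i}.
\]
Each rank $b$ of positive probability satisfies $\ell_t(b-1)<\ell_t(b)$, so it
is realized by an actual test score. It suffices to prove the bound on average
over $\sigma$.

\medskip
\emph{Step 1: the benchmark.}
Mixing the empty and full sets shows that $\ell_t^\star(Q)\leq1-\alpha$. Suppose
that $\sigma_i=+1$, and let $x=\ell_t(w_i)+\eps$. By \eqref{eq:caps}, the
mixture $w_i$ has coverage at least $x$ on $Q$; in particular $x\leq1$. The
distribution
\[
\bar\alpha\,w_i+(1-\alpha-\bar\alpha x)\,\delta_{n+1}
+\bigl(\alpha-\bar\alpha(1-x)\bigr)\,\delta_0
\]
has coverage at least $1-\alpha$ on $Q$, and length $1-\alpha-\bar\alpha\eps$.
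Hence $\E[\ell_t^\star(Q)]+\alpha\leq1-\bar\alpha\eps/2$.

\medskip
\emph{Step 2: the learner.}
Let $f=F_{q_i^+}-F_{\bar q_i}$, so that $|f|\leq\chi/2$ by the Cauchy--Schwarz
inequality. We have
\[
\E\bigl[\ell_t(a_t)+\ind_{b_t>a_t}\bigr]=1-\E\bigl[\sigma_if(a_t)\bigr].
\]
The action $a_t$ depends on $\sigma_i$ only through at most $r$ earlier draws
from $q_i^{\sigma_i}$. By \eqref{eq:tv},
$\E[\sigma_if(a_t)]\leq(\chi/2)\,\chi\sqrt{2r}=\chi^2\sqrt{r/2}$. \qed

\subsection{Proof of the Lower Bound of Theorem~\ref{th:aci}(a)}
\label{app:caps}

Identify $q$ with $\bigl(F_q(a)\bigr)_{a\in[n]}\in\R^n$, and let $F^0$ correspond
to the uniform law. Let $R=1/(2n+2)$ and $h\in(0,1/4]$. A maximal packing
provides $N\geq ch^{-(n-1)/2}$ unit vectors $v_i\in\R^n$, with non-negative
coordinates, such that $\ip{v_i}{v_j}\leq1-2h$ for $i\neq j$. Define
\[
F_{q_i^\pm}=F^0-R(1\mp h)\,v_i,\qquad w_i=v_i/\|v_i\|_1\in\Delta([n]).
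\]
The uniform masses equal $2R$. The increments of the sequence $(0,v_i,0)$ lie in
$[-1,1]$, and their squares sum to at most $2$. So the $q_i^\pm$ are
distributions, and the masses of $\bar q_i$ are at least $R$. The chi-square
divergence is at most $2Rh^2$, and we may take $\chi=h$.

The quantity $\ip{F_q-F_{\bar q_i}}{v_i}$ equals $Rh$ for $q=q_i^+$. For
$q=q_j^\pm$ with $j\neq i$, it is at least $R\bigl(1-(1+h)(1-2h)\bigr)\geq Rh$.
Thus \eqref{eq:caps} holds with $\eps=Rh/\sqrt n$. As $r\leq T/N$,
Lemma~\ref{lm:lower} gives the lower bound
\[
h\biggl(\frac{\bar\alpha R}{2\sqrt n}-K\,h^{(n+3)/4}\sqrt T\biggr).
\]
We take $h=c'T^{-2/(n+3)}$, with $c'$ small enough in terms of $(n,\alpha)$.
\qed

\subsection{Proof of the Lower Bound of Theorem~\ref{th:aci}(b)}

Let $k=\lceil16\ln T/\ln n\rceil$ and $M=\lfloor(n+1)/(2k)\rfloor$. Since
$n\geq(\ln T)^2$, for large $T$ we have $k\leq\sqrt n$ and $M\geq4n^{1/4}$.

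\medskip
\emph{Step 1: two comparisons test equality.}
For $s,s'\in[M]$, draw $a$ uniformly from $\{s-1,\,2M-s\}$ and, independently,
$b$ uniformly from $\{s',\,2M+1-s'\}$. Checking the four pairs gives
\[
\P(b\leq a)=\tfrac14\bigl(\ind_{s'<s}+0+1+\ind_{s'>s}\bigr)
=\tfrac14\bigl(1+\ind_{s\neq s'}\bigr).
\]
For a word $x\in[M]^k$, define $w_x\in\Delta(\cA)$ as follows: pick $j\in[k]$
uniformly, draw $a$ as above with $s=x_j$, and add $2M(j-1)$. Define
$q_x\in\Delta$ in the same way from $b$, with $s'=x_j$. When the two draws use
different values of $j$, coverage does not depend on the words. Hence, for a
constant $\varphi$,
\[
F_{q_y}(w_x)=\varphi+\frac{\mathrm{Ham}(x,y)}{4k^2}\,,
\]
where $\mathrm{Ham}$ is the Hamming distance.

\medskip
\emph{Step 2: a code.}
At most $2^kM^{k/2}$ words are at distance less than $k/2$ from a given word. A
greedy choice therefore yields a code with minimum distance at least $k/2$ and
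size at least $(M/4)^{k/2}\geq n^{k/8}\geq T+1$. Set aside one codeword $x_0$.
For each other codeword $x$, let
\[
q_x^-=q_x,\qquad q_x^+=(1-\beta_x)\,q_x+\beta_x\,q_{x_0},\qquad
\beta_x=\frac k{2\,\mathrm{Ham}(x,x_0)}\leq1.
\]
The coverage of $w_x$ is $\varphi$ under $q_x^-$ and $\varphi+1/(8k)$ under
$q_x^+$. It is at least $\varphi+1/(8k)$ under $q_y^\pm$ for $y\neq x$. So
\eqref{eq:caps} holds with $\eps=1/(16k)$ and $N\geq T$, that is, $r=0$.
Lemma~\ref{lm:lower} gives the bound $\bar\alpha/(32k)$, and
$k\leq17\max\{1,\ln T/\ln n\}$. \qed

\subsection{Proof of the Lower Bound of Theorem~\ref{th:general}(a)}
\label{app:lowa}

Let $\rho$ be achievable.

\medskip
\emph{Step 1: the exponent $2/(n+3)$, for $n\geq2$.}
Consider the conformal game with $\alpha=1/2$, its response functions
$p_t^\star$, and the scalar payoff $m_t(a,b)=\bigl(\ell_t(a)+\ind_{b>a}\bigr)/2$.
For $q\in Q^\rho$ we have $\dK(q,Q)\leq\rho\sqrt{n+1}/2$. Lemma~\ref{lm:lip} then
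gives
\[
2\,m_t^\star(q)\leq\ell_t^\star(Q)+\alpha+\rho\sqrt{n+1}\,.
\]
By Appendix~\ref{app:caps}, $2\rho\geq cT^{-2/(n+3)}-\rho\sqrt{n+1}$. So $\rho$ is
at least of order $T^{-2/(n+3)}$.

\medskip
\emph{Step 2: the exponent $1/3$.}
We show that $\rho\geq T^{-1/3}/8$, and may assume $\rho<1/4$. Let
$m_t(a,b)=\ind_{a=1}$. The response to $q$ is action $1$ if $q$ gives mass more
than $1/2$ to $b=1$, and action $0$ otherwise. Let
$q^\pm=(1/2\pm2\rho)\delta_1+(1/2\mp2\rho)\delta_2$, for which $\chi=4\rho$. The
target is $\{1\}$ for $Q=\{q^+\}$ and $\{0\}$ for $Q=\{q^-\}$. Adding the two
guarantees gives
\[
2\rho\geq\frac1T\sum_{t=1}^T\bigl(\P_+(a_t\neq1)+\P_-(a_t=1)\bigr)
\geq\frac1{2T}\min\Bigl\{T,\frac1{128\rho^2}\Bigr\}.
\]
Indeed, by \eqref{eq:tv}, each term with $t-1\leq1/(128\rho^2)$ is at least
$1/2$. As $\rho<1/4$, this forces $512\,\rho^3T\geq1$. \qed

\subsection{Proof of the Lower Bound of Theorem~\ref{th:general}(b)}

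The opponent enlarges $Q$ layer by layer. It uses a new payoff coordinate for
each layer, so that no cushion carries over. By part~(a), we may assume that $T$
is large.

\medskip
\emph{Step 1: construction.}
Let $u$ be the uniform law on $\cB$ and $R=1/(2n+2)$. Let $h=c'T^{-2/(n+5)}$ and
$D=\lfloor R/(20h)\rfloor\geq1$. Choose $N$ unit vectors $v_i\in\R^{n+1}$, with
coordinates summing to $0$, such that $\ip{v_i}{v_j}\leq1-12h/R$ for $i\neq j$.
We can take $N$ of exact order $h^{-(n-1)/2}$. Let $r=\lfloor T/(DN)\rfloor$. As
$DN=o(T)$, we have $DNr\geq T/2$.

For $k\in[D]$ and $i\in[N]$, draw independent uniform signs $\sigma_{k,i}$, and
set
\[
R_k=R/2+6kh,\qquad q_{k,i}=u+(R_k+h+3h\,\sigma_{k,i})\,v_i,\qquad
f_{k,i}(q)=\ip{v_i}{q-u}-R_k.
\]
These points are within $R$ of $u$, so their masses are at least $R$. Moreover,
$f_{k,i}(q_{k,i})=h(1+3\sigma_{k,i})$. We claim that $f_{k,i}\leq-2h$ at every
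other point $q_{k',j}$ with $k'\leq k$. If $k'<k$, that point is within
$R_k-2h$ of $u$. If $k'=k$, we use $(R_k+4h)(1-12h/R)\leq R_k-2h$.

The opponent goes through the pairs $(k,i)$, layer by layer, and plays $q_{k,i}$
for $r$ rounds. Let $e_0,\dots,e_D$ be the canonical basis of $\R^{D+1}$. The
payoffs in these rounds are
\[
m_t(1,b)=\tfrac12f_{k,i}(\delta_b)\,e_0,\qquad m_t(0,b)=e_k.
\]
The response to $q$ is action $1$ if $f_{k,i}(q)\leq0$, and action $0$ otherwise.
\emph{Opponent $k$} stops after layer $k$: from then on it announces zero
payoffs and repeats its last mixed action. It is $Q_k$-restricted, where $Q_k$ is
the convex hull of the points it plays.

The bound \eqref{eq:tv} applies to the two values of $q_{k,i}$ with
$\chi^2=9h^2/R$. Since $rh^2\leq KTh^{(n+5)/2}$, we can choose $c'$ such that
$\chi\sqrt{2r}\leq1/24$. Suppose now that a strategy achieves some $\rho<h/32$.

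\medskip
\emph{Step 2: action $1$ is frequent in every layer.}
Let $\omega_k$ be the expected frequency of action $1$ in layer $k$. It is the
same against opponents $k$ and $D$. If $\sigma_{k,i}=-1$, then $f_{k,i}<0$ on
$Q_k^\rho$. The rounds of the pair $(k,i)$ then add nothing to coordinate $k$ of
the target. This happens with probability $1/2$. The guarantee against opponent
$k$ thus gives
\[
\rho\geq\Bigl(1-\omega_k-\frac12\Bigr)\frac{Nr}T\,.
\]
If $\omega_k<1/4$, then $\rho>1/(8D)>h$, which is false. Hence
$\omega_k\geq1/4$ for all $k$.

\medskip
\emph{Step 3: action $1$ is costly.}
Coordinate $0$ is non-positive on every target. In a round of the pair $(k,i)$,
coordinate $0$ of the payoff has mean
\[
\frac h2\,\E\bigl[(1+3\sigma_{k,i})\ind_{a_t=1}\bigr]\geq
\frac h2\Bigl(\P(a_t=1)-\frac3{24}\Bigr).
\]
Against opponent $D$, coordinate $0$ of $\overline m_T$ therefore has mean at
least $\frac12\cdot\frac h2\bigl(\frac14-\frac18\bigr)=h/32>\rho$. This is a
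contradiction, so $\rho_T(n,D+1)\geq h/32$. \qed

\end{document}
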